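\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\util}{\operatorname{util}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\census}{\textsc{Census}}
\newcommand{\commitment}{\textsc{Commitment}}
\newcommand{\openphase}{\textsc{Opening}}
\newcommand{\verification}{\textsc{Verification}}
\newcommand{\decision}{\textsc{Decision}}

\begin{document}

\title{\textbf{Exact Equilibria for Fair Leader Election\\ and Consensus in the \gossip\ Model}}
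\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{rational fair leader election}, $n$ selfish agents must agree on a uniformly random leader. No small coalition should profit from deviating, whichever leaders its members like, provided that nobody prefers failure to the election of a leader. The classical exact solutions use $\Omega(n^2)$ messages. In the \gossip\ model, where an agent makes one push or pull per round, Clementi, Gual\`a, Proietti and Scornavacca obtained a fair consensus protocol that is an equilibrium with high probability, for fixed coalitions of $o(n/\log n)$ agents who each want their own color to win.

We show that the same asymptotic time and message size suffice for an \emph{exact} equilibrium. For every constant $\delta>0$, on the fault-free complete graph with private channels, we elect a uniform leader in $O(\log n)$ rounds with messages of $O(\log^2 n)$ bits, and no coalition of $(1/2-\delta)n$ agents can raise the probability of any leader above $1/n$. A coalition can only cause failure, which includes disagreement. There is no error term and no cryptographic assumption. The coalition may pool its information, recruit members during the execution and control an asynchronous schedule, and in this setting the constant $1/2$ is optimal.

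With up to $\alpha n$ worst-case permanent faults, for any constant $\alpha<1$, the synchronous protocol reaches fair consensus with high probability. For own-color utilities it is an exact $t$-strong equilibrium whenever $t\le(\frac{1-\alpha}{2}-\delta)n$. Without faults, we also obtain exact equilibria in the sequential \gossip\ model and, for leader election with smaller coalitions, on known graphs of small routing number.
\end{abstract}

\section{Introduction}

A distributed protocol run by selfish agents has to do two things. It must solve its task, and it must leave the agents no reason to run something else. The second requirement is expressed by asking the protocol to be an equilibrium, preferably against coalitions \cite{ADGH06}. The basic task in this area is \emph{fair leader election}, where the agents agree on a uniformly random label. In the related task of \emph{fair consensus}, each agent supports a color, and a color must win with probability equal to the fraction of its supporters \cite{HV16,CGPS17}.

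Abraham, Dolev and Halpern \cite{ADH13} gave fair leader election protocols that are exact equilibria whenever the agents prefer having a leader to having none; see also \cite{AGFS14,YM18}. On the complete graph their protocols resist every coalition in the synchronous model with simultaneous messages. In the asynchronous model they resist coalitions of almost $n/2$ agents, and no protocol resists $\lceil n/2\rceil$. These protocols exchange $\Omega(n^2)$ messages.

Clementi, Gual\`a, Proietti and Scornavacca \cite{CGPS17} asked whether an equilibrium can be reached without all-to-all communication. They gave a fair consensus protocol in the \gossip\ model that takes $O(\log n)$ rounds, uses messages of $O(\log^2n)$ bits and tolerates any constant fraction of permanent faults. To do so they relaxed the notion of equilibrium: utilities are compared only after a polynomially small fraction of the executions has been discarded. Moreover, their coalition is fixed in advance and has $o(n/\log n)$ members, each interested only in its own color. They left open the sequential \gossip\ model and graphs other than the complete one.

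The usual way to save communication is to delegate the work to a small random committee. King, Saia, Sanwalani and Vee \cite{KSSV06} do so for almost-everywhere agreement. Bartusek et al.\ \cite{BBKMP24} do so for secure computation with abort, using cryptography and a common random string. However, a random committee lies inside a large coalition with positive probability, and a coalition that forms during the execution can simply recruit it. King and Saia \cite{KS10} handle such adaptive adversaries, of size up to almost $n/3$. They generate a sequence of mostly random coins with $n^{\varepsilon}$ bits per agent, using memory erasure and allowing a small error; unlike our protocol, theirs also prevents failure. Applebaum and Pinkas \cite{AP24} use sparse codes to generate a shared random secret with very little communication per party, given a public bulletin board.

These results leave a basic question open. Is the error term a necessary price of sparse communication?

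\smallskip
\noindent\textbf{Our contribution.} We prove that it is not. Fix constants $\alpha\in[0,1)$ and $0<\delta<(1-\alpha)/2$, and let $n$ be large. As in \cite{CGPS17}, channels are private and authenticated. All the protocols below use messages of $O(\log^2 n)$ bits.

\begin{itemize}[leftmargin=*]
\item \emph{Leader election} (Theorems \ref{thm:coop} and \ref{thm:main}). On the fault-free complete graph, $O(\log n)$ rounds always suffice to elect a uniform leader, and each agent sends and receives $O(\log^3n)$ bits. No coalition of $(1/2-\delta)n$ agents can give any leader probability more than $1/n$. This holds even if the coalition recruits adaptively, learns the whole past of its recruits and controls an asynchronous schedule. By \cite{ADH13}, the constant $1/2$ cannot be improved in this setting.

\item \emph{Consensus with faults} (same theorems). On the synchronous complete graph with at most $\alpha n$ permanent faults, $O(\log n)$ rounds give fair consensus with probability at least $1-1/n$. For the utilities of \cite{CGPS17}, the protocol is an exact $t$-strong equilibrium for $t\le(\frac{1-\alpha}2-\delta)n$. No execution is discarded.

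\item \emph{The two open directions of \cite{CGPS17}, without faults} (Theorems \ref{thm:seq} and \ref{thm:graph}). In the sequential model the same equilibria hold, and the protocol ends within $O(n\log n)$ steps with high probability. On a known graph $G$ with routing number $\mathrm{rt}(G)$, leader election takes $O(\mathrm{rt}(G)\log n)$ rounds and is exactly resilient to fixed coalitions of size $\Omega(n/(\mathrm{rt}(G)\log n))$.
\end{itemize}

We know of no earlier protocol with polylogarithmic communication per agent whose outcome cannot be biased at all by a linear-size coalition that pools its information.

There are three limitations. First, as in \cite{CGPS17,YM18}, disagreement counts as failure, and we do not promise that every agent notices a failure. Second, the hidden constants are large, exponential in $1/\delta^2$. Third, in the consensus protocol some agents are contacted by linearly many others in one round, which the model allows, and handling faults requires near-linear memory at some agents.

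The main idea is to take the commitment scheme from quantum coding theory. We need a random value that no small set of agents can learn and no small set can change, using only local checks. These two requirements correspond to the two distances of a quantum LDPC code. We use a variant of the lifted product codes of Panteleev and Kalachev \cite{PK22}, which are closely related to the fiber bundle codes of \cite{HHO21}. Lemmas \ref{lem:hide} and \ref{lem:bind} adapt their distance argument, and Lemma \ref{lem:gap} is the standard expander code argument \cite{SS96}. What we add is a way to generate such a value without a dealer, and to open it verifiably without a broadcast channel, in logarithmically many sparse steps. We then raise the resilience with Bracha's committees \cite{Bra87} and replicated sharing \cite{Mau06}. Nothing quantum is used, and the proofs do not assume these works.

\section{Preliminaries}\label{sec:prely}

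The agents have labels in $[n]$ and form a complete graph. In each round of the synchronous \gossip\ model, an agent makes at most one \emph{push} or one \emph{pull}, to a label of its choice, and it may be contacted by any number of agents. A message is seen only by its two endpoints, and each knows the label of the other. The agents know $n$ and share some fixed objects that depend only on $n,\alpha,\delta$. They share no randomness.

An unknown, arbitrary set of at most $\alpha n$ agents is \emph{faulty} and remains silent throughout. The other agents form the set $\sA$ of \emph{active} agents. Each $u\in\sA$ supports a color $c_u\in\Sigma$, which fits in one message. We write $N(c)$ for the number of active agents that support $c$. In \emph{fair consensus} the active agents must output a common color, equal to $c$ with probability $N(c)/|\sA|$. In \emph{fair leader election}, which we consider for $\alpha=0$, they must output a common uniform label.

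For $\alpha=0$ we also consider the \emph{asynchronous} model. There, agents take steps and pushes are delivered in an arbitrary order, a pull is answered at once, and an agent waits for the pushes it expects. In the synchronous model a missing value is read as zero. In both models a malformed value is read as zero.

\smallskip
\noindent\textbf{Non-cooperative setting.} A \emph{coalition} is a set of active agents that act as a single player with unbounded computing power. Its members share information for free and are not bound by the \gossip\ restrictions. In each round they may read their incoming messages before sending their own. In the asynchronous model the coalition also chooses the schedule; it sees who contacts whom, but not the contents of messages between non-members.

A \emph{fixed} coalition is chosen before the execution. An \emph{adaptive} coalition may recruit an active agent at any time, and then learns everything that agent has seen. The active agents that are never recruited are \emph{honest}. The \emph{outcome} of an execution is the common output of the honest agents. It is $\perp$ (failure) if one of them fails or never outputs, or if two of them disagree. Requiring the coalition to agree too would only turn some outcomes into $\perp$, so our bounds also hold under that convention.

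Agent $u$ has a utility $\util_u$ on outcomes. For leader election we allow any utilities with $\util_u(\perp)\le\util_u(v)$ for all $v\in[n]$. For consensus we use the \emph{own-color utilities} of \cite{CGPS17}: agent $u$ gets $1$ from $c_u$, $0$ from any other color, and $-\chi$ from $\perp$, where $\chi\ge0$.

\begin{definition}\label{def:eq}
A protocol is an \emph{exact $t$-resilient equilibrium} if no deviation of a fixed coalition of at most $t$ agents increases the expected utility of any member. It is an \emph{exact $t$-strong equilibrium} if no deviation of such a nonempty coalition increases the expected utility of all its members. A leader election protocol is \emph{$t$-unbiasable} if, under every strategy of an adaptive coalition of at most $t$ agents, each $v\in[n]$ is the outcome with probability at most $1/n$.
\end{definition}

An exact $t$-strong equilibrium satisfies the definition of \cite{CGPS17} with all executions declared good. For consensus one cannot hope for a resilient equilibrium, since one member can help another by adopting its color.

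From now on $t=\lfloor(\frac{1-\alpha}{2}-\delta)n\rfloor$ and $\beta=1/300$. We assume that $n$ is large in terms of $\alpha$ and $\delta$, and hidden constants depend on these two parameters only.

\section{An Exact Protocol for Rational Fair Consensus}

\noindent\textbf{Informal description of the protocol.} Place random values on a cycle and add them by doubling, so that after $j$ steps each position knows the sum of $2^j$ consecutive values. This is fast, but anyone can falsify a partial sum. We therefore let the values be codewords and, \emph{before} adding them, we compute parity checks for every partial sum that will later be formed. These checks say nothing about the part of the total that determines the winner. A later falsification starts small and can roughly double at each step. To change the total it must pass through an intermediate size, and there it violates more checks than the coalition controls.

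We first give the rules for virtual \emph{positions}, and then explain how the agents emulate them.

\smallskip
\noindent\textbf{Public parameters.} Let $\ell=2^L$ satisfy $n\le\ell<2n$. The positions are the elements of $\Z_\ell$. Choose an integer $q=\Theta(\log n)$ with $q>108\ln(4\ell)$ and $\alpha^q\le1/n$, and put $d=6q$. Fix shifts $r_1,\dots,r_d\in\Z_\ell$ as in Lemma \ref{lem:shifts}, and a graph $H$ on $[n]$ of constant degree $D$ as in Lemma \ref{lem:H}.

For each prime power $\pi^e$ in the factorization of $n$, take the smallest field of characteristic $\pi$ that has at least $\pi^e$ and more than $7q$ elements. Its size is at most $7q\pi^e$. Let $R$ be the product of these fields. Then $n$ divides $|R|$. Since $n$ has $O(\log n/\log\log n)$ distinct prime factors, $\log|R|=O(\log n)$. Fix a map $R\to[n]$ with fibers of equal size. The reader may think of $n$ as prime and of $R$ as $\mathbb F_n$.

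Fix $a_1,\dots,a_d,b_1,\dots,b_q\in R$ that are distinct and nonzero in each factor of $R$. We identify a \emph{word} $w\in R^d$ with the polynomial of degree less than $d$ such that $w(a_k)=w_k$ for all $k$. Let $\syn(w)\in R^{2q}$ be its $2q$ lowest coefficients, and define
\[
U=\{w:\deg w<4q\},\qquad V=\{w:\syn(w)=0\},\qquad \val(w)=(w(b_1),\dots,w(b_q)).
\]
An \emph{array} $x$ has an entry $x_{g,k}\in R$ for each $g\in\Z_\ell$ and $k\in[d]$. Its \emph{rows} and \emph{diagonals} are the words
\[
x_g=(x_{g,k})_{k\in[d]},\qquad \hat x_g=(x_{g+r_k,k})_{k\in[d]}.
\]
Each entry lies in one row and one diagonal. We write $\|x\|$ for the fraction of nonzero entries. Algorithm \ref{alg} gives the rules of the positions. Elements of $U$ are represented by their $4q$ coefficients, so a received row always belongs to $U$.

\begin{algorithm}[t]
\caption{The rules of position $g$. A value with index $g'$ is received from position $g'$.}\label{alg}
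\begin{algorithmic}
\STATE \textbf{\commitment}
\STATE Draw a row $x_g\in U$ and a pad $p_g\in R^{2q}$ uniformly at random
\FOR{$k=1,\dots,d$}
  \STATE Receive $x_{g+r_k,k}$ \hfill (these symbols form $\hat x_g$)
\ENDFOR
\STATE Receive $p_{g+1}$ and set $s^0_g:=\syn(\hat x_g)+p_g-p_{g+1}$
\FOR{$j=0,\dots,L-1$}
  \STATE Receive $s^j_{g+2^j}$ and set $s^{j+1}_g:=s^j_g+s^j_{g+2^j}$
\ENDFOR
\STATE \textbf{\openphase}
\STATE Set $x^0_g:=x_g$
\FOR{$j=0,\dots,L-1$}
  \STATE Receive $x^j_{g+2^j}\in U$ and set $x^{j+1}_g:=x^j_g+x^j_{g+2^j}$
\ENDFOR
\STATE Set $o_g:=\val(x^L_g)$
\STATE \textbf{\verification}
\FOR{$k=1,\dots,d$}
  \STATE Receive $x^1_{g+r_k,k},\dots,x^L_{g+r_k,k}$ \hfill (these symbols form $\hat x^1_g,\dots,\hat x^L_g$)
  \STATE Receive $o_{g+r_k}$ and \emph{test} that $o_{g+r_k}=o_g$
\ENDFOR
\FOR{$j=1,\dots,L$}
  \STATE Receive $p_{g+2^j}$ and \emph{test} that $\syn(\hat x^j_g)+p_g-p_{g+2^j}=s^j_g$
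\ENDFOR
\end{algorithmic}
\end{algorithm}

\smallskip
\noindent\textbf{From positions to agents.} The \emph{committee} $K_g$ of position $g$ is the neighborhood in $H$ of agent $1+(g\bmod n)$, where $0\le g<\ell$. The \emph{cells} of $g$ are the subsets of $K_g$ of size $\kappa=\lceil(1+\alpha)D/2\rceil$. Cells of different positions are regarded as different. Each agent belongs to at least one cell and to $O(1)$ cells.

An agent keeps a \emph{roster} for each cell it deals with, listing the agents that it regards as the \emph{players} of that cell. If $\alpha=0$, the roster is the cell itself, and each agent plays the cells it belongs to. Otherwise the rosters come from the \census\ phase below. Protocol $\prot$ emulates Algorithm \ref{alg} by the following rules.

\begin{itemize}[leftmargin=*,label=-]
\item \emph{Sharing.} Every value of $g$ is the sum of one share per cell of $g$. Each player keeps its own copy of the share, and applies the linear operations of Algorithm \ref{alg} to its copies.

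\item \emph{Drawing.} When a cell draws a random element, each player pushes a uniform contribution to its roster of the cell, and adds the contributions of that roster. A position draws a value by letting each cell draw its share.

\item \emph{Sending between cells.} Each player of the sending cell pushes its copy to its roster of the receiving cell. A receiver looks at the copies coming from its roster of the sending cell. It uses the copy with the smallest sender label, and raises a \emph{flag} if the copies differ.

\item \emph{Sending between positions.} Each cell of the sender splits its share into one summand per cell of the receiver. It draws all summands but the last, and sends each summand to its cell. The share of a receiving cell is the sum of the summands it gets.

\item \emph{End of \commitment.} The players of each cell of $g$ exchange their copies of the shares of $x_g,p_g,s^0_g,\dots,s^L_g$, and raise a flag if they differ. This completes the phase. In the asynchronous model, an agent then pushes \textsf{ready} to its neighbors in $H$, and enters \openphase\ only after receiving \textsf{ready} from all of them.

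\item \emph{Tests and result.} Each cell of $g$ sends to every cell of $g$ its share of $o_g$ and its share of the difference between the two sides of each test. Each player adds these shares. An agent raises a flag if a difference is nonzero, or if the cells it plays give it different results $o_g$. Otherwise it maps its result from $R^q$ to $[n]^q$ and obtains its \emph{list of candidates}.
\end{itemize}

A flag is private and has no effect until the final \decision\ phase, where an agent with a flag fails. For leader election, every other agent outputs its first candidate. For consensus, it pulls its candidates in order and outputs the color of the first that answers; it fails if none does. An active agent answers every such pull with its initial color.

\smallskip
\noindent\textbf{The \census\ phase.} This deterministic phase is run first, and only if $\alpha>0$. Its purpose is to find players for cells whose members are all faulty.

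Split $[n]$ recursively into two \emph{blocks} whose sizes differ by at most one, down to singletons. A block is \emph{dense} if at least a fraction $1-\alpha$ of its labels is active. A block may get a \emph{head}, who knows its active members and is known to all of them. An active singleton is its own head. The other blocks are processed level by level, from the bottom, as follows.

If a child of the block has a head, its members pull from the head whether the child is dense. If it is, each of them also gets at most $\lceil2/(1-\alpha)\rceil$ labels of the other child, so that all those labels are covered, and pushes the name of the head to them. Every active member of the block now knows which children are dense and have a head, and who these heads are. If there is such a child, the head of the leftmost one becomes the head of the block, and all active members push their labels to it.

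The head of $[n]$ assigns an active \emph{stand-in} to each cell with no active member, giving $O(1)$ cells to each agent. Each agent pulls from it the cells assigned to that agent, and the stand-ins of the $O(\log n)$ cells with which its own and assigned cells communicate. If deviations leave it without a well-formed answer, it uses an arbitrary fixed one. It then probes, by pulls, the members of all these cells. Its roster of a cell consists of the members that answer (an agent answers itself) or, if there are none, of the stand-in. It plays those of its own and assigned cells on whose roster it appears.

In the presence of a coalition we use only the following consequence of the probing. It is trivial when $\alpha=0$.
\begin{quote}
(R) Suppose that a cell has an active member $u$ that is outside the coalition at the end of \census. Then every roster of that cell kept by an agent outside the coalition contains $u$ and consists of active members of the cell.
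\end{quote}

\subsection{Analysis in the cooperative setting}

\begin{theorem}\label{thm:coop}
In the synchronous model, $\prot$ takes $O(\log n)$ rounds and uses messages of $O(\log^2n)$ bits. If at most $\alpha n$ agents are faulty and all others follow $\prot$, then no flag is raised and all active agents get the same list, uniform in $[n]^q$. Hence consensus fails with probability
\[
\varphi=(1-|\sA|/n)^q\le 1/n,
\]
and color $c$ wins with probability $(1-\varphi)N(c)/|\sA|$. If $\alpha=0$, leader election always succeeds and is fair; moreover, before \decision, the protocol is a fixed schedule of pushes in which each agent receives $O(1)$ messages per round.
\end{theorem}

\begin{proof}
A dense block that is not a singleton has a dense child. By induction every dense block gets a head, and so does $[n]$. Each level takes $O(1)$ rounds, and the probes take $O(\log n)$ rounds. There are at most $2^D\ell=O(n)$ cells, so the stand-ins can be assigned as stated. All rosters of a cell are then equal and nonempty, all copies agree, and the agents emulate Algorithm \ref{alg} faithfully.

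By induction on $j$, we have $x^j_g=\sum_{0\le i<2^j}x_{g+i}$ and
\[
s^j_g=\sum_{0\le i<2^j}\bigl(\syn(\hat x_{g+i})+p_{g+i}-p_{g+i+1}\bigr)=\syn(\hat x^j_g)+p_g-p_{g+2^j}.
\]
In particular $o_g=\val(\sum_{g'}x_{g'})$ for every $g$, and all tests succeed. The map $\val:U\to R^q$ is onto, so this value is uniform. A uniform list contains no active agent with probability $\varphi$. Otherwise its first active agent is uniform in $\sA$.

Algorithm \ref{alg} has $O(d+L)$ steps. In each step a position sends one value and receives one value, made of $O(q+L)$ elements of $R$. The comparisons at the end of \commitment\ and the reports of the tests add $O(d+L)$ steps with values of the same size. An agent plays $O(1)$ cells, so each step takes $O(1)$ rounds. If $\alpha=0$, the pushes are fixed in advance, and each agent receives $O(1)$ of them per step. Finally, \decision\ takes at most $q$ rounds.
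\end{proof}

\subsection{Analysis in the presence of rational agents}

We first study Algorithm \ref{alg} when a set $B$ of at most $\beta\ell$ positions is unreliable. Call a word \emph{thin} if it is nonzero and has at most $d/3=2q$ nonzero entries.

Neither $U$ nor $V$ contains a thin word. Indeed, $V=X^{2q}U$, and a nonzero polynomial of degree less than $4q$ over a field has fewer than $4q$ roots. When $R$ is a field, any $4q$ entries of a word of $U$ or of $V$ can be prescribed, so the dual codes $U^\perp$ and $V^\perp$ contain no thin word either.

\begin{lemma}[Gap]\label{lem:gap}
Let $e$ be an array with at most $2\beta\ell$ thin rows and at most $2\beta\ell$ thin diagonals. If $\|e\|\le1/27$, then $\|e\|\le4\beta$.
\end{lemma}

\begin{proof}
Put $\omega=\|e\|$. Call a row or diagonal \emph{heavy} if it has more than $d/3$ nonzero entries. At most $3\omega\ell$ rows and at most $3\omega\ell$ diagonals are heavy. By Lemma \ref{lem:shifts}, the entries lying in both a heavy row and a heavy diagonal are at most a fraction $9\omega^2+\omega/3\le2\omega/3$ of all entries. Every other nonzero entry lies in a thin row or a thin diagonal, and such nonzero entries are at most a fraction $4\beta/3$ of all entries. Thus $\omega\le2\omega/3+4\beta/3$.
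\end{proof}

The next lemma says that the result can be moved arbitrarily without changing anything that $B$ sees during \commitment.

\begin{lemma}[Hiding]\label{lem:hide}
Let $B\subseteq\Z_\ell$ with $|B|\le\beta\ell$. There is an additive map that assigns to each $y\in R^q$ an array $x$ and pads $(p_g)$ such that $\val(\sum_gx_g)=y$ and
\begin{align}
&x_g\in U,\qquad \syn(\hat x_g)+p_g-p_{g+1}=0 &&\text{for all }g,\label{eq:c1}\\
&x_g=\hat x_g=0,\qquad p_g=p_{g+1}=0 &&\text{for all }g\in B.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
The factors of $R$ can be treated separately, so let $R$ be a field. It suffices to show that $(x,p)\mapsto\val(\sum_g x_g)$ maps the solutions of \eqref{eq:c1}--\eqref{eq:c2} onto $R^q$, because then it has a linear right inverse.

Let $c\in R^q$ be orthogonal to the image. We prove that $c=0$. Define $v\in R^d$ by $\ip vw=\ip c{\val(w)}$ for all words $w$. The linear form $\sum_g\ip v{x_g}$ vanishes on all solutions, so it is a linear combination of the constraints. That is, for all arrays $x$ and all pads $p$,
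\begin{align*}
\sum_g\ip v{x_g}={}&\sum_g\ip{u_g}{x_g}+\sum_g\ip{\lambda_g}{\syn(\hat x_g)+p_g-p_{g+1}}\\
&+\sum_{g\in B}\bigl(\ip{\mu_g}{\hat x_g}+\ip{\nu_g}{p_g}+\ip{\nu'_g}{p_{g+1}}\bigr)
\end{align*}
for suitable multipliers, where $u_g\in U^\perp$ for $g\notin B$. Put $\mu_g=0$ for $g\notin B$, and define an array $z$ through its diagonals by
\[
\ip{\hat z_g}w=\ip{\lambda_g}{\syn(w)}+\ip{\mu_g}w\qquad\text{for all words }w.
\]
Then $\hat z_g\in V^\perp$ for $g\notin B$. Comparing the coefficients of $x$ gives $u_g+z_g=v$ for all $g$. If $g,g+1\notin B$, comparing the coefficients of $p_{g+1}$ gives $\lambda_{g+1}=\lambda_g$, and hence $\hat z_{g+1}=\hat z_g$.

Let $\Delta^i$ be the array with rows $z_{g+i}-z_g=u_g-u_{g+i}$. Its diagonals are $\hat z_{g+i}-\hat z_g$. If $g,g+i\notin B$, then row $g$ lies in $U^\perp$ and diagonal $g$ lies in $V^\perp$. So $\Delta^i$ has at most $2\beta\ell$ thin rows and at most $2\beta\ell$ thin diagonals. Also $\|\Delta^1\|\le2\beta$, since at most $2\beta\ell$ of its diagonals are nonzero. From $\Delta^{i+1}_g=\Delta^i_g+\Delta^1_{g+i}$ we get $\|\Delta^{i+1}\|\le\|\Delta^i\|+2\beta$. As $\Delta^0=0$ and $6\beta\le1/27$, Lemma \ref{lem:gap} and induction give
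\[
\|\Delta^i\|\le4\beta\qquad\text{for all }i.
\]

Choose $g,g'\in\Z_\ell$ and $k\in[d]$ uniformly and independently. Then $g'+r_k-g$ is uniform and independent of $(g,k)$, so $z_{g,k}\ne z_{g'+r_k,k}$ with probability at most $4\beta$. Conditioned on $g,g'\notin B$, this probability is at most $4\beta/(1-\beta)^2<1/6$. Hence there are $g,g'\notin B$ such that $z_g$ and $\hat z_{g'}$ differ on a set $J$ of at most $d/6=q$ coordinates.

For a polynomial $f$ of degree less than $q$, put $w=X^{2q}f(X)\prod_{k\in J}(X-a_k)$. This word lies in $U\cap V$ and vanishes on $J$. Therefore
\[
\ip c{\val(w)}=\ip{u_g}w+\ip{z_g}w=\ip{u_g}w+\ip{\hat z_{g'}}w=0.
\]
The factor multiplying $f$ is nonzero at every $b_i$, so $\val(w)$ ranges over all of $R^q$ as $f$ varies. Thus $c=0$.
\end{proof}

\begin{definition}
A \emph{$B$-transcript} specifies all values that each position $g\notin B$ draws, receives and computes in Algorithm \ref{alg}, subject to the following conditions.
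\begin{enumerate}[leftmargin=*]
\item The computations of $g$ follow the algorithm, and all its tests succeed.
\item A value received from a position outside $B$ equals the value held by that position.
\end{enumerate}
Values received from $B$ are arbitrary elements of the prescribed domain.
\end{definition}

These conditions are linear and homogeneous, so sums and differences of $B$-transcripts are $B$-transcripts. A $B$-transcript restricts to a $B'$-transcript for every $B'\supseteq B$.

\begin{lemma}[Binding]\label{lem:bind}
Consider a $B$-transcript with $|B|\le\beta\ell$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item There is $y\in R^q$, called the \emph{verdict}, such that $o_g=y$ for at least $3\ell/4$ positions $g\notin B$.
\item If $x_g$, $p_g$ and $s^0_g,\dots,s^L_g$ are zero for all $g\notin B$, then $o_g\ne0$ for at most $\ell/25$ positions $g\notin B$.
\end{enumerate}
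\end{lemma}

\begin{proof}
(a) Group the positions outside $B$ by the value of $o_g$, and suppose that every group has fewer than $3\ell/4$ positions. Then some union $I$ of groups has size in $[\ell/5,3\ell/4)$: take one group of size at least $\ell/5$ if there is one, and otherwise add groups until the size reaches $\ell/5$. The other groups form a set $I'$ of size more than $(1/4-\beta)\ell>\ell/5$. By Lemma \ref{lem:shifts} there are $g\in I$ and $k$ with $g+r_k\in I'$. A test of $g$ then fails, a contradiction.

(b) For $0\le j\le L$ define an array $e^j$ as follows. For $g\notin B$, row $g$ is $x^j_g$. If $j\ge1$, $g\in B$ and $g-r_k\notin B$, then entry $(g,k)$ is the symbol that position $g-r_k$ received as $x^j_{g,k}$. All other entries are zero. Thus $e^0=0$.

Let $j\ge1$. The rows of $e^j$ outside $B$ lie in $U$. For $g\notin B$, diagonal $g$ of $e^j$ is the word $\hat x^j_g$ assembled by $g$. If also $g+2^j\notin B$, the test of $g$ says that this word lies in $V$. So $e^j$ has at most $\beta\ell$ thin rows and at most $2\beta\ell$ thin diagonals.

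Whenever $g,g+2^j\notin B$, we have $e^{j+1}_g=e^j_g+e^j_{g+2^j}$. Hence
\[
\|e^{j+1}\|\le2\|e^j\|+2\beta.
\]
As $10\beta\le1/27$, Lemma \ref{lem:gap} and induction give $\|e^j\|\le4\beta$ for all $j$. If $g\notin B$ and $o_g\neq0$, then row $g$ of $e^L$ is a nonzero word of $U$, so it has more than $d/3$ nonzero entries. There are at most $12\beta\ell=\ell/25$ such rows.
\end{proof}

We now return to the agents. Call an execution \emph{accepted} if every honest agent completes \verification\ without a flag. All our equilibrium results follow from the next theorem.

\begin{theorem}\label{thm:coin}
Run $\prot$ in the synchronous model with at most $\alpha n$ faults, or in the asynchronous model with $\alpha=0$. For every strategy of an adaptive coalition of at most $t$ agents and every $S\subseteq[n]^q$,
\[
\Pr(\text{the execution is accepted and all honest agents have their lists in }S)\le\frac{|S|}{n^q}.
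\]
\end{theorem}

\begin{proof}
By conditioning on the coalition's own coins, we may assume that its strategy is deterministic. The execution is then determined by the \emph{tape} $\rho$, which lists the contribution of every agent to every draw of every cell, whether or not it is used. The tape is uniform in a finite abelian group. We will partition the relevant tapes into classes of size $|R|^q$ such that, within a class, accepted executions have distinct verdicts.

View an execution as a sequence of single events. Its \emph{critical moment} is the first moment at which $\lceil\delta n/4\rceil$ agents have entered \openphase\ while outside the coalition. There are at least $\delta n$ honest agents, so every accepted execution has a critical moment. At that moment, define three sets:
\begin{itemize}[leftmargin=*]
\item $E$ is the set of those $\lceil\delta n/4\rceil$ agents;
\item $Y$ is the union of $E$ and the current coalition;
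\item $W$ is the set of active agents outside the current coalition that have not completed \commitment.
\end{itemize}
In the synchronous model $W$ is empty. In the asynchronous model, each agent of $E$ has received \textsf{ready} from all its neighbors, and no agent of $W$ has sent it. So $H$ has no edge between $E$ and $W$, and Lemma \ref{lem:H}(b) applies. In both models,
\begin{equation}\label{eq:sizes}
|W|<\frac{\delta n}4,\qquad |Y|\le\Bigl(\frac{1-\alpha}2-\frac\delta2\Bigr)n .
\end{equation}

\emph{The classes.} Call a position \emph{sheltered} if it has a cell that is disjoint from $Y$ and has an active member. Call the first such cell its \emph{secret cell}. Apply Lemma \ref{lem:H}(a) to $Y$ and to the set of faulty agents. For all but at most $\ell/300$ positions, the committee has fewer than $(1-\alpha)D/2$ members in $Y$ and fewer than $(\alpha+\delta/2)D\le\kappa$ faulty members. Such a committee has at least $\kappa$ members outside $Y$, and each of its cells has an active member. Hence at most $\beta\ell$ positions are unsheltered.

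Apply Lemma \ref{lem:hide} to the set of unsheltered positions. For $y\in R^q$, let $T_y$ be the faithful run of Algorithm \ref{alg} from the rows and pads given by that lemma. In $T_y$, all $s^j_g$ are zero and all $o_g$ equal $y$. Every value that an unsheltered position draws, sends or receives during \commitment\ is zero.

We define a tape $\theta(y)$, starting from the zero tape. To \emph{increase a draw} of a secret cell means to increase the contribution of its smallest active member.
\begin{itemize}[leftmargin=*]
\item For each sheltered $g$, increase the draws of the secret cell's shares of $x_g$ and $p_g$ by the values of $x_g$ and $p_g$ in $T_y$.
\item Consider each transmission of \commitment\ between sheltered positions, and let $\xi$ be its value in $T_y$. The sender's secret cell has one summand for the receiver's secret cell. If this summand is drawn, increase the draw by $\xi$. If it is the last summand, which is computed, change nothing.
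\end{itemize}
The map $\theta$ is additive and injective, and it depends on the execution only through $Y$.

\begin{claim}\label{cl:shift}
Up to the critical moment, the executions on $\rho$ and on $\rho+\theta(y)$ have the same sequence of events and give the coalition the same view. In the second execution, each copy of a secret cell's share of a \commitment\ value is increased by that value in $T_y$. All other copies of shares are unchanged.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:shift}]
We use induction on the events. We show along the way that the only messages that change are those between active members of secret cells. By (R), outside the coalition a secret cell is played exactly by its active members, and every roster of the cell lists exactly these agents. None of them is in $Y$.

The assertion is preserved by draws, because contributions stay within their cell. It is also preserved by linear operations.

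Consider a transmission of \commitment\ whose value in $T_y$ is $\xi$. If one of the two positions is unsheltered, then $\xi=0$, so no share and no summand changes. Otherwise the share of the sender's secret cell has increased by $\xi$. By the definition of $\theta$, its summand for the receiver's secret cell increases by $\xi$ and its other summands do not change. This holds for the copy of every player. Hence the new share of the receiver's secret cell increases by $\xi$, and no other cell sees a change.

The comparisons that end \commitment\ stay within a cell. Apart from the coalition, only agents of $E$ have begun a later phase. They play no secret cell, so their data and messages are unchanged. For the other agents, the order and the recipients of messages depend on neither shares nor flags. Finally, every recruited agent is in $Y$, so its tape and history are unchanged. The coalition therefore has the same view and makes the same next move.
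\end{proof}

By Claim \ref{cl:shift}, the tapes $\rho$ and $\rho+\theta(y)$ have the same sets $Y$ and $W$, and thus the same map $\theta$. So the classes $\{\rho+\theta(y):y\in R^q\}$ partition the tapes that have a critical moment, and each class has $|R|^q$ elements.

\smallskip
\emph{The verdict of an execution.} Consider an accepted execution, and let $C$ be its final coalition. Call a position \emph{sound} if each of its cells has an honest member outside $W$. Call the smallest such member the \emph{witness} of the cell. By \eqref{eq:sizes}, the faulty agents, $C$ and $W$ together number at most $(\frac{1+\alpha}2-\frac\delta2)n$. By Lemma \ref{lem:H}(a), all but at most $\ell/600$ committees contain fewer than $\kappa$ of them. So at most $\ell/600$ positions are unsound.

Define each value of a sound position as the sum of the copies held by its witnesses.

\begin{claim}\label{cl:transcript}
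These values form a $B$-transcript, where $B$ is the set of unsound positions. Each witness of a sound position $g$ obtains the result $o_g$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:transcript}]
The witnesses apply the linear operations correctly. Suppose that a cell $Q$ sends to a cell $Q'$, and that both belong to sound positions. By (R), the witness of $Q'$ gets the copy of the witness of $Q$ and compares it with the other copies. It raises no flag, so the copy it uses equals that one.

The summands of each witness add up to its share. Hence a value sent between sound positions arrives unchanged. For the same reason, each witness of $g$ reconstructs $o_g$ and the true difference in each test. Since it raises no flag, all tests succeed.
\end{proof}

The \emph{verdict} of the execution is the verdict of this transcript, given by Lemma \ref{lem:bind}(a). By Claim \ref{cl:transcript}, it is the result of at least one honest agent.

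\begin{claim}\label{cl:verdict}
If the executions on $\rho$ and on $\rho+\theta(y)$ are both accepted, with verdicts $y_1$ and $y_2$, then $y_2=y_1+y$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:verdict}]
Let $T$ and $T'$ be the two transcripts. Let $B$ be the set of positions that are unsound in at least one of the two executions, so that $|B|\le\beta\ell$. Then $T''=T'-T-T_y$ is a $B$-transcript.

Take $g\notin B$ and a cell of $g$, with witnesses $u$ and $u'$ in the two executions. These may differ, because the coalition may recruit different agents after the critical moment. At the critical moment, however, both are outside the coalition and have completed \commitment. So $u$ has compared its copies of the shares of $x_g,p_g,s^0_g,\dots,s^L_g$ with those of $u'$. In the first execution $u$ raises no flag, so there the copies of $u$ and $u'$ are equal.

Now apply Claim \ref{cl:shift} to the copies of $u'$ and sum over the cells of $g$. We find that each of $x_g,p_g,s^0_g,\dots,s^L_g$ in $T'$ equals its value in $T$ plus its value in $T_y$. This includes unsheltered $g$, where no copy changes and these values are zero in $T_y$. Hence $T''$ satisfies the hypothesis of Lemma \ref{lem:bind}(b).

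At least $\ell/2$ positions outside $B$ have $o_g=y_1$ in $T$ and $o_g=y_2$ in $T'$. In $T''$ they have $o_g=y_2-y_1-y$. By Lemma \ref{lem:bind}(b), this value is zero.
\end{proof}

By Claim \ref{cl:verdict}, each class contains at most one accepted tape with a given verdict. So each element of $R^q$ is the verdict with probability at most $|R|^{-q}$. In the event of the theorem, the verdict is the result of an honest agent, so it is mapped into $S$. Exactly $|S|(|R|/n)^q$ elements of $R^q$ are mapped into $S$, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$ and $0<\delta<(1-\alpha)/2$ be constants, let $n$ be sufficiently large, and let $t=\lfloor(\frac{1-\alpha}2-\delta)n\rfloor$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item For $\alpha=0$, leader election by $\prot$ is $t$-unbiasable, in both the synchronous and the asynchronous model. It is an exact $t$-resilient equilibrium for all utilities in which $\perp$ is a worst outcome.
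\item For every set of at most $\alpha n$ faulty agents and every initial color configuration, consensus by $\prot$ is an exact $t$-strong equilibrium for own-color utilities. This holds in the synchronous model and, if $\alpha=0$, in the asynchronous one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorem \ref{thm:coin} to the lists that start with $v$. This gives $\Pr(v)\le1/n$, where $\Pr(v)$ is the probability of outcome $v$. The expected utility of an agent $u$ is
\[
\util_u(\perp)+\sum_{v\in[n]}\Pr(v)\bigl(\util_u(v)-\util_u(\perp)\bigr)\le\frac1n\sum_{v\in[n]}\util_u(v),
\]
and the right-hand side is its utility when everybody follows $\prot$.

(b) Let $C$ be a fixed nonempty coalition, and let $\Gamma$ be the set of initial colors of its members. If the outcome is not $\perp$, then the execution is accepted and the list of every honest agent contains an active agent. Theorem \ref{thm:coin} gives $\Pr(\perp)\ge\varphi$.

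Suppose that the outcome is in $\Gamma$. Take an honest agent, and let $v$ be the first active agent on its list. If $v$ is honest, then $v$ answers the pull and the outcome is $c_v$. Otherwise $v\in C$. In both cases $c_v\in\Gamma$. Applying Theorem \ref{thm:coin} to the lists whose first active agent has its initial color in $\Gamma$, we get
\[
\sum_{c\in\Gamma}\Pr(c)\le\sum_{c\in\Gamma}(1-\varphi)\frac{N(c)}{|\sA|}.
\]
Hence some $u\in C$ has $\Pr(c_u)\le(1-\varphi)N(c_u)/|\sA|$. Its expected utility is at most $(1-\varphi)N(c_u)/|\sA|-\chi\varphi$. By Theorem \ref{thm:coop}, this is its utility when everybody follows $\prot$.
\end{proof}

\subsection{The sequential model and other graphs}

In this subsection there are no faults, and we take $\alpha=0$. In each step of the \emph{sequential} \gossip\ model, one uniformly random agent wakes up and makes one push or pull.

\begin{theorem}\label{thm:seq}
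On the fault-free complete graph in the sequential model, both parts of Theorem \ref{thm:main} hold with $t=\lfloor(1/2-\delta)n\rfloor$. If all agents follow $\prot$, they finish within $O(n\log n)$ steps with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Take the fixed schedule of Theorem \ref{thm:coop}, and add the \textsf{ready} messages and the first pull of \decision. It has $M=O(\log n)$ rounds, with $M\ge\ln n$, and at most $m=O(1)$ incoming pushes per agent and round. An agent that wakes up performs its next round, provided that it has received all pushes addressed to it in earlier rounds. This is an asynchronous execution, so Theorem \ref{thm:main} applies.

Suppose that everybody follows $\prot$. An agent performs round $i$ at its first wake-up after it and its senders of round $i-1$ have all performed round $i-1$. Tracing the last of these agents backwards, we get a chain $v_1,\dots,v_M$ such that the finishing time is the time needed for $v_1,\dots,v_M$ to wake up in this order. There are at most $n(m+1)^M$ possible chains.

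For a fixed chain, this time is a sum of $M$ independent geometric variables of mean $n$. For an integer $K\ge2$, it exceeds $KnM$ with probability
\[
\Pr\bigl(\mathrm{Bin}(KnM,1/n)<M\bigr)\le e^{-KM/8}
\]
by Chernoff's bound. A union bound with a large constant $K$ completes the proof.
\end{proof}

Let $G$ be a connected graph with one packet on each vertex. In one step, the packets at the ends of each edge of a matching are swapped. The \emph{routing number} $\mathrm{rt}(G)$ is the least number of steps that suffices to realize every permutation of the packets \cite{ACG94}.

\begin{theorem}\label{thm:graph}
There is an absolute constant $\gamma>0$ with the following property. Let $G$ be a connected fault-free graph on $[n]$, known to the agents, with $n$ sufficiently large. Then there is a synchronous \gossip\ protocol for fair leader election on $G$ that takes $O(\mathrm{rt}(G)\log n)$ rounds and uses messages of $O(\log^2n)$ bits. No fixed coalition of at most $\gamma n/(\mathrm{rt}(G)\log n)$ agents can give any leader probability more than $1/n$.
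\end{theorem}

\begin{proof}
Use $\prot$ with $\delta=1/6$. In each round an agent sends at most one push and receives $O(1)$, so the round splits into $O(1)$ partial permutations. Route each of them along a fixed sequence of $\mathrm{rt}(G)$ matchings. In a swap, the two endpoints push their packets to each other, and unscheduled messages are ignored.

An agent holds at most $\mathrm{rt}(G)+1$ packets of each permutation. Given a coalition $C$, let $C'$ consist of $C$ and the senders of all packets whose routes meet $C$. Then $|C'|=O(|C|\,\mathrm{rt}(G)\log n)$, which is at most $n/3$ for small $\gamma$.

On the complete graph, $C'$ can reproduce any deviation of $C$ on $G$. Its additional members follow $\prot$, except that they show each intercepted packet to $C$ and send the receiver what it would have got on $G$. The agents outside $C'$ then have the same outputs in both executions. If $v$ is the outcome on $G$, it is therefore the outcome on the complete graph, and Theorem \ref{thm:main}(a) applies.
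\end{proof}

Alon, Chung and Graham \cite{ACG94} show that $\mathrm{rt}(G)=O(\log n)$ for the hypercube, and that $\mathrm{rt}(G)=O(\log^2n)$ for regular graphs with constant normalized spectral gap. So on the hypercube we get $O(\log^2n)$ rounds against coalitions of size $\Omega(n/\log^2n)$. On such expanders we get $O(\log^3n)$ rounds against coalitions of size $\Omega(n/\log^3n)$.

\subsection{Useful expansion bounds}

Both lemmas below are standard. The first is a special case of the theorem of Alon and Roichman \cite{AR94}.

\begin{lemma}\label{lem:shifts}
If $d>648\ln(4\ell)$, there are $r_1,\dots,r_d\in\Z_\ell$ with the following property. For all $I,I'\subseteq\Z_\ell$ of sizes $\mu\ell$ and $\mu'\ell$,
\[
\left|\frac{|\{(g,k):g\in I,\ g+r_k\in I'\}|}{\ell d}-\mu\mu'\right|\le\frac{\sqrt{\mu\mu'}}9 .
\]
\end{lemma}

\begin{proof}
Choose the shifts uniformly and independently. For nonzero $a\in\Z_\ell$, consider $\frac1d\sum_k\exp(2\pi\mathrm{i}\,ar_k/\ell)$. By Hoeffding's inequality, its real and imaginary parts each exceed $1/18$ in absolute value with probability at most $2e^{-d/648}$. So for some choice of shifts, all these averages have modulus at most $1/9$. They are the nontrivial eigenvalues, in the Fourier basis, of the operator $f\mapsto\frac1d\sum_kf(\cdot+r_k)$. Apply this operator to the indicator of $I'$ minus its mean, and use the Cauchy--Schwarz inequality.
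\end{proof}

\begin{lemma}\label{lem:H}
Let $D$ be the least even integer with $D\ge5\cdot10^4/\delta^2$. For all large $n$ there is a simple $D$-regular graph $H$ on $[n]$ such that:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item for every $Y\subseteq[n]$, all but at most $\ell/600$ positions satisfy $|K_g\cap Y|/D<|Y|/n+\delta/2$;
\item any two sets of at least $\delta n/4$ vertices are joined by an edge.
\end{enumerate}
\end{lemma}

\begin{proof}
By Friedman's theorem \cite{Fri08}, for fixed even $D\ge4$ and all large $n$ there is a simple $D$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. Write $H(v)$ for the neighborhood of $v$ in such a graph. The eigenvalue bound gives
\[
\sum_{v\in[n]}\left(\frac{|H(v)\cap Y|}{D}-\frac{|Y|}n\right)^2\le\frac{9|Y|}D .
\]
So at most $36n/(D\delta^2)$ vertices deviate by $\delta/2$ or more. Each vertex defines at most two committees, and $72n/(D\delta^2)\le\ell/600$. This proves (a). If $|Y|\ge\delta n/4$, the same inequality shows that at most $9n^2/(D|Y|)\le36n/(D\delta)<\delta n/4$ vertices have no neighbor in $Y$. This proves (b).
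\end{proof}

\section{Conclusions}

Sparse communication does not force a relaxed notion of equilibrium. On the fault-free complete graph, a fixed pattern of $O(n\log n)$ short messages elects a leader that no coalition of $(1/2-\delta)n$ agents can bias at all. The rationality of the agents enters in one place only: they do not prefer failure, so it is enough that a falsified result makes one honest agent fail or disagree.

Two questions remain. The first concerns synchronous coalitions that must send their messages of a round before reading those they receive. The bound $n/2$ of \cite{ADH13} does not apply to them, and we do not know how far beyond $n/2$ a \gossip\ protocol can remain exactly unbiasable. The second is whether permanent faults can be handled, with the same exactness and running time, using polylogarithmic memory at every agent.

\end{document}
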